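# Certifying Privacy Amplification from Check-In Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In shuffled check-in, anonymous clients decide at random whether to join each round, and the privacy guarantee depends on how often they join. Dropouts make these rates unknown and unequal. We ask how long an operator must watch the number of check-ins before it can certify the guarantee. We give an accountant that is valid without any assumption of equal rates and is nearly optimal for each individual population. We then determine the number of rounds needed. With $n$ clients and rates of order $\gamma$, a constant Rényi budget lasts $\Theta(N)$ rounds, where $N=n/\gamma$. Certifying the average client's guarantee within a constant factor takes $\Theta(\gamma^{-2})$ rounds. Certifying every client's guarantee takes $\Theta(N^{2r})$ rounds if the rate distribution has $r$ support points, and superpolynomially many if its support is infinite. For rates spread over finitely many intervals, we find the sharp exponent.

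## 1 Introduction

The shuffle model strengthens local differential privacy (DP) by removing the identity of the sender from each report [3, 4]. Random participation strengthens it further. In the shuffled check-in protocol of Liew, Hasegawa and Takahashi [1], studied earlier as self-sampling [2], every client tosses a private coin to decide whether to report. The server is not trusted to sample clients and never learns who took part.

This leaves the server without direct knowledge of a parameter of its own privacy analysis. A client whose coin has bias $p$ may be offline, so her effective check-in rate can be far below $p$. Liew et al. describe two options when dropouts are equally likely for everyone: account conservatively with $p$, or estimate the effective rate from the number of reports per round. They also suggest allowing each client her own constant rate.

The second option becomes delicate under this relaxation. DP protects every client, so it is governed by the client who checks in most often, whereas the mean count gives only the average rate. The law of the count does determine all the rates, as the roots of its generating function encode them. We therefore ask: *how many rounds of check-in counts does it take to certify the privacy of shuffled check-in?*

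### 1.1 Our contribution

Let the rates be of order $\gamma$ and put $N=n/\gamma$. Let $T_{\max}$ be the number of rounds needed to certify the Rényi DP (RDP) parameter within a fixed factor $g^2>1$. Our main result, Theorem 4, is

$$
T_{\max}=\begin{cases}\Theta(N^{2r}) & \text{if the clients form } r \text{ classes of equal rate},\\[2pt] N^{(1+o(1))\log n/\Gamma_E(g)} & \text{if the scaled rates fill a finite union of intervals } E.\end{cases}
$$

Here $\Gamma_E$ is the Green function of $E$. The main points are as follows.

- *A dichotomy.* A fixed rate distribution can be certified in polynomially many rounds exactly when its support is finite. Each class of devices costs a factor $N^2$.
- *One accountant for all populations.* A single accountant, with no tuning, nearly matches any accountant designed for the population at hand. This holds for every function of the rates (Theorem 3).
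- *Implications.* The count certifies the average guarantee in $\Theta(\gamma^{-2})$ rounds. The worst-case guarantee needs $\Theta(N^2)$ rounds even when the rates happen to be equal, although a constant budget is spent in $\Theta(N)$ rounds (Theorem 2).

### 1.2 Related work in privacy accounting and estimation

The analyses in [1, 2, 5, 8] take the participation probabilities as known. Feldman, McMillan and Talwar [10] study observable counts as a source of leakage, while we study them as evidence. Gilbert and McMillan [11] prove limits on verifying DP for black-box mechanisms. In our setting the whole mechanism is known except for the rates.

Theorem 1 translates rates into privacy. It uses the ternary divergence of [7], which was applied to shuffling in [8, 1] and also defines the upper shuffle index of [9]. Its proof adapts the idea of placing the protected client in a random slot [3, 5].

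The count has a Poisson binomial law. The closest mathematical work is by Anari, Oveis Gharan, Saberi and Srivastava [12]. They use power sums and Chebyshev polynomials to approximate the largest root of a real-rooted polynomial from its top coefficients, prove worst-case lower bounds, and point out the Poisson binomial interpretation. Their resource is the number of exactly known moments, of which order $\log n$ are needed for a constant factor. We determine the number of *samples*, population by population.

Daskalakis and Papadimitriou [13, Theorem 3] and Diakonikolas, Kane and Stewart [14, Lemma 8] bound the total variation distance between Poisson binomial laws through power sums. The latter also show that recovering all parameters to accuracy $\alpha$ takes $2^{\Omega(1/\alpha)}$ samples [14, Proposition 14]. A total variation bound would lose a square root in our lower bounds. We therefore prove a Hellinger bound, combining their expansion with exponential tilting (see, e.g., [15]).

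The use of $2r$ moments to identify $r$ atoms is classical (see [16]). Topological arguments for equal-weight moment matching appear in [17].

## 2 Problem Setup and Preliminaries

**Problem setup.** There are $n$ clients. In each round, client $i$ checks in with an unknown probability $\gamma_i\in[0,1/2]$, independently of other clients and rounds. If she checks in and holds the record $x$, she sends a report with law $R_x$. The server receives the reports in uniformly random order, and hence sees their number $K$.

We write $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$, denote the law of $K$ by $P_{\boldsymbol\gamma}$, and put

$$s_j(\boldsymbol\gamma)=\sum_i\gamma_i^j,\qquad \mu=s_1(\boldsymbol\gamma).$$

For a second rate vector $\boldsymbol\gamma'$, let $\mu'=s_1(\boldsymbol\gamma')$ and $\Delta_j=s_j(\boldsymbol\gamma')-s_j(\boldsymbol\gamma)$.

Fix an order $\lambda\ge2$. We assume that the laws $R_x$ are mutually absolutely continuous and that

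$$\sup_{x,z}\mathbb E_{R_z}\Big(\frac{dR_x}{dR_z}\Big)^{\lambda+2}<\infty,\qquad \chi:=\sup_{x,x',z}\mathbb E_{R_z}\Big(\frac{dR_x-dR_{x'}}{dR_z}\Big)^2>0 .$$

This covers every nontrivial pure local DP randomizer and the Gaussian mechanism on a bounded domain.

**Definition 1 (Per-client RDP, after [6]).** Let $\epsilon_i$ be the supremum of the order-$\lambda$ Rényi divergence between the one-round outputs on two datasets that differ only in record $i$. Put $\epsilon_{\max}=\max_i\epsilon_i$ and $\epsilon_{\rm avg}=\frac1n\sum_i\epsilon_i$.

Thus $\epsilon_{\max}$ is the usual RDP parameter of one round. Both quantities are functions of $\boldsymbol\gamma$.

**Definition 2 (Certification).** An *accountant* for a function $\Psi$ on $[0,1/2]^n$ is a possibly randomized function $\hat\Psi$ of the counts $K_1,\dots,K_T$. It is *sound* if $\Pr_{\boldsymbol\gamma}[\hat\Psi\ge\Psi(\boldsymbol\gamma)]\ge0.9$ for every $\boldsymbol\gamma$. It *certifies level $\ell$ at $\boldsymbol\gamma$* if it is sound and $\Pr_{\boldsymbol\gamma}[\hat\Psi\le\ell]\ge0.9$.

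Fix $g>1$. Let $T_{\max}$ be the least $T\ge1$ for which some accountant for $\epsilon_{\max}$ certifies $g^2\epsilon_{\max}(\boldsymbol\gamma)$ at $\boldsymbol\gamma$. Define $T_{\rm avg}$ in the same way. The accountant may be designed for this particular $\boldsymbol\gamma$, provided that it is sound everywhere.

**Definition 3 (Profile).** Let $\nu$ be a probability measure with compact support $E\subset(0,1]$ and $\max E=1$. A population has *profile $\nu$ at scale $\gamma$* if the numbers $u_i=\gamma_i/\gamma$ lie in $E$ and their empirical distribution function is uniformly within $n^{-1/3}$ of that of $\nu$.

Quantiles of $\nu$ have this property, and independent draws from $\nu$ have it with probability tending to one. By the *standard regime* we mean that $\nu$, $g$, $\lambda$ and the randomizer are fixed, $n\to\infty$, and the population has profile $\nu$ at a scale

$$\frac{\log^4n}{n}\le\gamma\le\frac1{4g}.$$

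In this regime $\mu=\Theta(n\gamma)$, and $N=n/\gamma$ lies between $n$ and $n^2$. Standard tools are collected in Appendix A.

## 3 Accounting from Counts

We first express privacy in terms of the rates. We then examine a first-cut accountant based on the mean and variance of the count, before giving the general one. All proofs are in Appendix B.

### 3.1 Rényi privacy with unequal rates

**Theorem 1 (Per-client RDP).** For all $\boldsymbol\gamma\in[0,1/2]^n$ with $\mu$ sufficiently large,

$$\epsilon_i=\frac{\lambda\chi}{2}\cdot\frac{\gamma_i^2}{\mu}\,\big(1+O(\mu^{-1/3})\big)+O\big(\gamma_ie^{-c\mu^{1/3}}\big).$$

The constants depend only on $\lambda$ and the randomizer.

**Remark 1.** In the standard regime $\epsilon_{\max}=\Theta(1/N)$, so a constant RDP budget lasts $\Theta(N)$ rounds. Since $\operatorname{Var}K=\mu-s_2$, we also have

$$\sum_i\epsilon_i=(1+o(1))\,\frac{\lambda\chi}{2}\Big(1-\frac{\operatorname{Var}K}{\mathbb EK}\Big).$$

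The total privacy loss is therefore visible in how far the variance of the count falls below its mean.

### 3.2 First-cut accounting

Substituting the average rate $\mu/n$ for every $\gamma_i$ gives, to leading order, the smallest $\epsilon_{\max}$ compatible with the mean count. It is valid if the rates are known to be equal, but it is not sound in general. The natural repair is to check the variance as well.

**Theorem 2 (Mean and variance).** In the standard regime:

(a) $T_{\rm avg}=\Theta(\gamma^{-2})$ for every profile.

(b) If all rates equal $\gamma$, the infimum of the levels of $\epsilon_{\max}$ that can be certified in $T\ge6400$ rounds is

$$\Theta\Big(\epsilon_{\max}(\boldsymbol\gamma)\cdot\min\big\{\gamma^{-2},\,1+N/\sqrt T\big\}\Big).$$

Both upper bounds use only the sample mean and variance.

**Remark 2.** At $T=N$, when the budget runs out, the certified value in (b) still exceeds the true one by a factor of order $\min\{\gamma^{-2},\sqrt N\}$.

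### 3.3 The power-sum accountant

The generating function $G(z)=\mathbb Ez^K$ satisfies

$$\log G(1+w)=\sum_{j\ge1}(-1)^{j-1}s_j\,w^j/j .$$

Define $\hat s_j$ by the same expansion of $\hat G(z)=T^{-1}\sum_tz^{K_t}$. In particular, $\hat s_1$ is the sample mean and $\hat s_1-\hat s_2$ is the sample variance. Let $\mathcal C_T$ be the set of all $\boldsymbol\gamma'\in[0,1/2]^n$ such that

$$|s_j(\boldsymbol\gamma')-\hat s_j|\le\frac{\big(1400(1+\mu'/j)\big)^{j/2}}{\sqrt T}\qquad\text{for all }j\ge1\text{ with }80^j\le T. \tag{1}$$

The *power-sum accountant* reports $\sup_{\mathcal C_T}\Psi$, or $+\infty$ if $\mathcal C_T$ is empty.

**Lemma 1 (Soundness).** For every $\boldsymbol\gamma$ and $T$, we have $\Pr_{\boldsymbol\gamma}[\boldsymbol\gamma\in\mathcal C_T]\ge0.9$.

The next lemma shows that the counts contain little information beyond (1). We write $H^2(P,P')=\sum_k(\sqrt{P(k)}-\sqrt{P'(k)})^2$.

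**Lemma 2 (Indistinguishability).** There are absolute constants $\eta_0,C_0>0$ with the following property. Let $\boldsymbol\gamma,\boldsymbol\gamma'\in[0,1/2]^n$ and $e^{-\mu/3200}\le\eta\le\eta_0$. If

$$|\Delta_j|\le\eta\Big(\frac{\mu}{400j}\Big)^{j/2}\qquad\text{for }1\le j\le\lceil\log(\mu/\eta)\rceil, \tag{2}$$

then $H^2(P_{\boldsymbol\gamma},P_{\boldsymbol\gamma'})\le C_0\eta^2$.

**Theorem 3 (Optimality for each population).** There are absolute constants $C,\mu_0$ with the following property. Let $\Psi$ be any function of the rates, let $\mu\ge\mu_0$, and let $1\le T\le e^{\sqrt\mu}$. Suppose that some accountant certifies level $\ell$ at $\boldsymbol\gamma$ in $T$ rounds. Then the power-sum accountant does so in any number of rounds

$$T'\ge C\,T^{1+C/\log\mu}.$$

## 4 Matching Bounds on the Certification Time

For a finite union $E$ of compact intervals, let $\Gamma_E$ be the Green function of its complement with pole at infinity. It is the fastest exponential rate, per degree, at which a polynomial bounded on $E$ can grow outside $E$. For example,

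$$\Gamma_{[a,1]}(g)=\operatorname{arccosh}\frac{2g-1-a}{1-a}.$$

**Theorem 4 (Certification time).** In the standard regime:

(a) If $E$ consists of $r$ points, then $T_{\max}=\Theta(N^{2r})$.

(b) If $E$ is infinite, then $\log T_{\max}/\log N\to\infty$.

(c) If $E$ is a finite union of nondegenerate intervals on which $\nu$ has a density bounded away from zero, then

$$\log T_{\max}=(1+o(1))\,\frac{\log n\,\log N}{\Gamma_E(g)} .$$

The power-sum accountant attains the upper bounds without knowing $\nu$, $\gamma$ or $g$.

**Remark 3.** Each lower bound raises one client's rate and adjusts other rates to preserve the first few power sums. In (b) and (c), small displacements suffice. In (a), we split classes and transfer whole clients between them. This preserves $2r-1$ power sums while changing only a bounded number of rates.

## 5 Discussions

**Knowing the nominal bias.** The alternative populations in the proof of Theorem 4 have all rates at most $b\gamma$, for any chosen $b\in(g,2g]$. The lower bounds therefore persist if the accountant knows that the nominal coin bias is $p=b\gamma$. Any fixed-factor improvement on the bound $\max_i\gamma_i\le p$ takes $\Omega(N^2)$ rounds.

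**Reading the reports.** Suppose that clients keep no state between rounds and all hold the same record. The reports can then be simulated from the counts, even if the server chooses its randomizers adaptively. Our lower bounds thus extend to accountants that read the whole transcript and must work on every dataset.

**The role of anonymity.** If empty calibration messages carried persistent pseudonyms, a Chernoff bound would certify the largest rate within a constant factor in $O(\gamma^{-1}\log n)$ rounds. The cost in Theorem 4 comes from the absence of such links. A deployment that wants both unlinkability and the amplification due to dropouts should therefore enforce a rate limit on the device.

## 6 Conclusion

Check-in counts reveal the power sums of the participation rates at a precision that we have determined from both sides. This is enough to certify average privacy quickly. In the standard regime, worst-case privacy cannot be certified within a constant factor during the lifetime of the budget.

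Some questions remain open. We have not optimized constants or studied the cost of computing the supremum over $\mathcal C_T$. For infinite supports outside Theorem 4(c), we show only that the certification time is superpolynomial. It would also be useful to treat rates that drift over time.

## Appendix A. More on Preliminaries

**Bernoulli sums.** Let $K$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $v$. We use three facts.

- $\Pr[|K-\mu|\ge t\sqrt\mu]\le2e^{-t^2/3}$ for $0\le t\le\sqrt\mu$.
- $|\mathbb Ee^{\mathrm i\theta K}|\le e^{-v(1-\cos\theta)}\le e^{-v\theta^2/5}$ for $|\theta|\le\pi$.
- If $\mu$ is an integer, it is a mode of $K$ [18].

**Two-point bound.** Suppose that an accountant certifies $\ell$ at $\boldsymbol\gamma$ in $T$ rounds and that $\Psi(\boldsymbol\gamma')>\ell$. The event $\hat\Psi\le\ell$ has probability at least $0.9$ under $\boldsymbol\gamma$ and at most $0.1$ under $\boldsymbol\gamma'$. Total variation is at most $H$, and $H^2$ is subadditive over products. Hence

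$$T\,H^2(P_{\boldsymbol\gamma},P_{\boldsymbol\gamma'})\ge0.64 . \tag{3}$$

**Polynomials.** Let $E$ be a finite union of nondegenerate compact intervals with $\max E=1$, and let $\|\cdot\|_E$ be the supremum norm on $E$. The function $\Gamma_E$ is continuous, vanishes on $E$, and is strictly increasing on $[1,\infty)$. If $h$ has degree at most $d$, the Markov and Bernstein–Walsh inequalities give

$$\|h'\|_E\le C_Ed^2\|h\|_E,\qquad |h(t)|\le e^{d\Gamma_E(t)}\|h\|_E . \tag{4}$$

The Fekete polynomials $q_d$ of $E$ have all $d$ zeros in $E$ and satisfy

$$\frac1d\log\frac{|q_d(t)|}{\|q_d\|_E}\to\Gamma_E(t)\qquad(t\notin E). \tag{5}$$

See [19, Section 5.5] for (5) and the second part of (4).

## Appendix B. Proofs

The positive constants $c$ and $C$ may change from line to line.

### B.1 Proof of Theorem 1

Let $P$ and $Q$ be the output laws when client $i$ holds $x$ and $x'$, respectively. Put $\varphi(u)=u^\lambda-1-\lambda(u-1)$ and $F=\mathbb E_Q\varphi(dP/dQ)$. The Rényi divergence equals $\log(1+F)/(\lambda-1)$. It therefore suffices to show that the supremum of $F$ is $\binom\lambda2\chi\gamma_i^2/\mu$, with the stated errors.

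**Upper bound.** Mark each client $j\ne i$ independently with probability $2\gamma_j$, and let marked clients check in with probability $1/2$. Reveal the marked set $S$, and write $M=|S|$. Revealing information can only increase $F$. The law of $(S,K)$ does not depend on the data, so $F$ is at most the average of the conditional divergences $F_{S,k}$ given $S$ and $K=k$.

Call $(S,k)$ *typical* if $|M-2\mu|$ and $|k-\mu|$ are at most $\mu^{2/3}$. Revealing all senders shows that $F_{S,k}\le C\Pr[i\text{ checks in}\mid S,k]$. By the Chernoff bound, atypical pairs therefore contribute $O(\gamma_ie^{-c\mu^{1/3}})$.

For a typical pair, $1\le k\le M$. By Bayes' rule, client $i$ is present with probability $k\omega$, where

$$\omega=\frac{\gamma_i}{\gamma_ik+(1-\gamma_i)(M-k+1)}=\frac{\gamma_i}{\mu}\big(1+O(\mu^{-1/3})\big).$$

We can generate the shuffled list of senders in two steps. First draw a uniform ordered $k$-tuple of distinct clients from $S$. Then, with probability $k\omega$, overwrite a uniform position by $i$. Reveal the original tuple, and let $z_1,\dots,z_k$ be its records. Relative to $\bigotimes_tR_{z_t}$, the two output densities are

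$$A=1+\omega\sum_{t=1}^k\Big(\frac{dR_x}{dR_{z_t}}(Y_t)-1\Big),\qquad B=1+\omega\sum_{t=1}^k\Big(\frac{dR_{x'}}{dR_{z_t}}(Y_t)-1\Big).$$

Both are at least $1-k\omega\ge1/3$. Put $\sigma^2=k\omega^2$ and $h=|A-1|+|B-1|$. The summands are independent and centered, so $\mathbb E(A-B)^2\le\chi\sigma^2$. The Marcinkiewicz–Zygmund inequality gives $\mathbb Eh^q=O(\sigma^q)$ for $2\le q\le\lambda+2$. Moreover,

$$B\varphi(A/B)\le\tbinom\lambda2(A-B)^2+C(h^3+h^{\lambda+2}).$$

This follows from Taylor's theorem when $h\le1/2$, and from $B\ge1/3$ otherwise. Thus $F_{S,k}\le\binom\lambda2\chi\sigma^2+O(\sigma^3)$. Since $\sigma^2=(\gamma_i^2/\mu)(1+O(\mu^{-1/3}))$, the upper bound follows.

**Lower bound.** Let all other clients hold $z$. Put $f=(dR_x-dR_{x'})/dR_z$ and $v=\mathbb E_{R_z}f^2$, and let $Z$ be the sum of $f$ over the reports. Our moment assumption bounds the third absolute moments of $f$ under $R_z$ and $R_{x'}$. Using Rosenthal's inequality for the last estimate, we get

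$$\mathbb E_PZ-\mathbb E_QZ=\gamma_iv,\qquad \operatorname{Var}_QZ=\mu v+O(1),\qquad \mathbb E_Q|Z-\mathbb E_QZ|^3=O(\mu^{3/2}).$$

For $u\ge0$ and real $t$,

$$\varphi(u)\ge t(u-1)-\frac{t^2}{2\lambda(\lambda-1)}-C|t|^3 .$$

Indeed, $\varphi(u)\ge(u-1)^2$ settles the cases $|u-1|>|t|$ and $|t|>1/2$, and Taylor's theorem settles the rest. Take $u=dP/dQ$ and $t=\lambda(\lambda-1)(\gamma_i/\mu)(Z-\mathbb E_QZ)$, and average under $Q$. This gives

$$F\ge\tbinom\lambda2v\gamma_i^2/\mu-O(\gamma_i^2\mu^{-3/2}).$$

Taking the supremum over $x,x',z$ completes the proof. ∎

### B.2 Proof of Lemma 1

Write $f(w)=\hat G(1+w)/G(1+w)-1=\sum_{k\ge1}f_kw^k$. This function is analytic for $|w|<2$ and has mean zero. For $|w|\le1$,

$$\mathbb E|f(w)|^2\le\frac{G(|1+w|^2)}{T|G(1+w)|^2}=\frac1T\prod_i\Big(1+\frac{\gamma_i(1-\gamma_i)|w|^2}{|1+\gamma_iw|^2}\Big)\le\frac{e^{4\mu|w|^2}}T .$$

Fix $j$ with $80^j\le T$, and let $t=\frac12(1+\mu/j)^{-1/2}$, so that $4\mu t^2\le j$. By Parseval's identity and Markov's inequality, with probability at least $1-2^{-j}/10$,

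$$\sum_k|f_k|^2t^{2k}\le10(2e)^j/T .$$

On this event, Cauchy–Schwarz shows that for $|w|\le t/2$,

$$|f(w)|\le\delta:=\sqrt{10(2e)^j/(3T)}\le1/2 .$$

Hence $|\log(1+f)|\le2\delta$ on that disc. Cauchy's estimate gives

$$|\hat s_j-s_j|\le2j\delta\,(2/t)^j\le\big(1400(1+\mu/j)\big)^{j/2}/\sqrt T,$$

where we used $2j\sqrt{10/3}\le4^j$ and $512e<1400$. A union bound over $j$ proves the lemma. ∎

We record a consequence. Let $T\ge80$, let $\mu$ be large, and suppose that $\boldsymbol\gamma,\boldsymbol\gamma'\in\mathcal C_T$. The constraint $j=1$ gives $|\sqrt{1+\mu'}-\sqrt{1+\mu}|\le5$. Together with the $j$-th constraint, this yields

$$\mu'=\mu+O(\sqrt\mu),\qquad|\Delta_j|\le\frac{2(4200\mu/j)^{j/2}}{\sqrt T}\quad\text{if }j\le\mu\text{ and }80^j\le T. \tag{6}$$

### B.3 Proof of Lemma 2

Write $P,P'$ for the two count laws and $G,\tilde G$ for their generating functions. Put $R^2=\log(1/\eta)\le\mu/3200$. By choosing $\eta_0$ small, we may assume that $R$ and $\mu$ are large. Condition (2) gives $|\mu'-\mu|\le\sqrt\mu$, so $|\Delta_j|\le2\mu$ for all $j$.

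**Comparing generating functions.** Let $|w|\le1/4$ and $a=\mu|w|^2/400$. For $j\le J:=\lceil\log(\mu/\eta)\rceil$,

$$|\Delta_j||w|^j\le\eta\,2^{-j}(4a/j)^{j/2}\le\eta\,2^{-j}e^a .$$

The terms with $j>J$ sum to at most $\mu4^{-J}\le\eta$. Therefore $|\log(\tilde G/G)(1+w)|\le2\eta e^a$. If $\mu|w|^2\le200R^2$, then $|w|\le1/4$ and $2\eta e^a\le2\sqrt\eta\le1$. On this disc,

$$\Big|\frac{\tilde G(1+w)}{G(1+w)}-1\Big|\le4\eta\,e^{\mu|w|^2/400}\le2 . \tag{7}$$

**Tilting.** Fix an integer $k=\mu+\xi\sqrt\mu$ with $|\xi|\le3R$. The tilted law $l\mapsto P(l)\rho^l/G(\rho)$ is a Bernoulli sum with rates $\gamma_i\rho/(1+\gamma_i(\rho-1))$. Its mean $m(\rho)$ satisfies

$$m'(\rho)=\sum_i\frac{\gamma_i(1-\gamma_i)}{(1+\gamma_i(\rho-1))^2},$$

and its variance is $\rho m'(\rho)$. For $|\rho-1|\le1/4$, we get $m'(\rho)\ge\mu/3$ and a variance in $[\mu/4,2\mu]$. The same variance bounds hold for the tilt of $P'$.

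Since $|k-\mu|\le\mu/12$, there is a $\rho$ with $m(\rho)=k$ and $|\rho-1|\le3|\xi|/\sqrt\mu\le1/4$. Then $k$ is a mode of the tilted law, and Chebyshev's inequality gives

$$P(k)\rho^k\ge\frac{G(\rho)}{8\sqrt\mu}. \tag{8}$$

**Inversion.** We claim that for $|\theta|\le\pi$,

$$|\tilde G(\rho e^{\mathrm i\theta})-G(\rho e^{\mathrm i\theta})|\le4\eta\,G(\rho)\,e^{9\xi^2/400}e^{-\mu\theta^2/40}. \tag{9}$$

Both tilted characteristic functions have modulus at most $e^{-\mu\theta^2/20}$. If $\mu\theta^2\le40R^2$, the point $w=\rho e^{\mathrm i\theta}-1$ satisfies $\mu|w|^2\le9\xi^2+2\mu\theta^2\le200R^2$, and (9) follows from (7). Otherwise $e^{-\mu\theta^2/40}\le\eta$. In that case we use the triangle inequality and $\tilde G(\rho)\le3G(\rho)$, which follows from (7) at $w=\rho-1$.

The $k$-th Fourier coefficient of the difference in (9) is $(P'(k)-P(k))\rho^k$. Integrating (9) and dividing by (8), we obtain

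$$|P'(k)/P(k)-1|\le C\eta\,e^{9\xi^2/400}.$$

Finally, with $\xi=(K-\mu)/\sqrt\mu$,

$$H^2\le C\eta^2\,\mathbb E_P\big[e^{9\xi^2/200};\,|\xi|\le3R\big]+P(|\xi|>3R)+P'(|\xi|>3R).$$

By the Chernoff bound, the expectation is bounded and each tail probability is at most $2\eta^2$. ∎

From now on, fix $c_1\le\min\{1,\eta_0\}$ with $C_0c_1^2<0.64$.

### B.4 Proof of Theorem 3

Put $\eta=c_1/\sqrt T$. For large $\mu$, we have $\eta\ge e^{-\mu/3200}$ and $J=\lceil\log(\mu/\eta)\rceil\le\sqrt\mu$. Let

$$J_1=\Big\lceil\frac{6\log(2\mu/\eta)}{\log\mu}\Big\rceil\le8+\frac{3\log T}{\log\mu}.$$

The hypothesis on $T'$, with $C$ large, implies $T'\ge4(400\cdot4200)^{J_1}/\eta^2$.

Suppose that $\boldsymbol\gamma\in\mathcal C_{T'}$, which has probability at least $0.9$, and take any $\boldsymbol\gamma'\in\mathcal C_{T'}$. For $j\le J_1$, (6) implies (2). For $J_1<j\le J$, we have $\mu/(400j)\ge\mu^{1/3}$, so the right side of (2) is at least $\eta\mu^{j/6}\ge2\mu\ge|\Delta_j|$.

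Lemma 2 now gives $TH^2<0.64$. By (3), $\Psi(\boldsymbol\gamma')\le\ell$. Hence the reported supremum is at most $\ell$. ∎

### B.5 Proof of Theorem 2

We begin with two facts about the standard regime, both used again in B.6. First, uniformly over $\boldsymbol\gamma'$ with $\mu'=\mu+O(\sqrt\mu)$, Theorem 1 gives

$$\epsilon_{\max}(\boldsymbol\gamma')\sim\frac{\lambda\chi}{2\mu}\max_i(\gamma_i')^2,\qquad\epsilon_{\rm avg}(\boldsymbol\gamma')\sim\frac{\lambda\chi}{2n\mu}s_2(\boldsymbol\gamma'). \tag{10}$$

The additive errors are negligible because $\max_i\gamma_i'\ge\mu'/n$, $s_2(\boldsymbol\gamma')\ge(\mu')^2/n$ and $ne^{-c\mu^{1/3}}\to0$. The second fact is the following.

**Lemma 3 (Matched power sums).** Fix $b\ge1$, and let $2\le L=O(\log n)$. Suppose that $\boldsymbol\gamma'\in[0,1/2]^n$ has all rates at most $b\gamma$, differs from $\boldsymbol\gamma$ in at most $D\ge1$ coordinates, and has $\Delta_1=\dots=\Delta_{L-1}=0$. Then

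$$H^2(P_{\boldsymbol\gamma},P_{\boldsymbol\gamma'})\le D^2(CL/N)^L .$$

*Proof.* Put $\eta=D(400Lb^2\gamma^2/\mu)^{L/2}$. It suffices to show that $H^2=O(\eta^2)$, which is trivial if $\eta>\eta_0$. Otherwise, $J=\lceil\log(\mu/\eta)\rceil=O(\log^2n)=o(\mu)$. Thus $\eta\ge e^{-\mu/3200}$, and $(400jb^2\gamma^2/\mu)^{j/2}$ is decreasing for $j\le J$. Since $|\Delta_j|\le D(b\gamma)^j$, condition (2) holds and Lemma 2 applies. ∎

For both upper bounds in Theorem 2, keep only the constraints $j\le2$ in (1). Lemma 1 and the cases $j\le2$ of (6) remain valid. We work on the event that $\boldsymbol\gamma$ satisfies these constraints, and call any $\boldsymbol\gamma'$ that satisfies them a candidate.

**Part (a).** Let $a=\min E$. Every candidate has $|\Delta_2|\le4200\mu/\sqrt T$, while $s_2(\boldsymbol\gamma)\ge a\gamma\mu$. By (10), $T=O(\gamma^{-2})$ rounds suffice.

For the lower bound, let $m=\lceil2g^2/a^2\rceil$. If $m\gamma>1/2$, the claim is trivial. Otherwise, divide the clients into $\lceil n/m\rceil$ groups of size at most $m$. In each group, give the total rate to one member and rate zero to the others. Then $\Delta_1=0$ and

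$$s_2(\boldsymbol\gamma')\ge\mu^2/\lceil n/m\rceil\ge(2-o(1))g^2s_2(\boldsymbol\gamma).$$

Lemma 3 with $L=2$ and $D=n$ gives $H^2=O(\gamma^2)$. Apply (3) and (10).

**Part (b).** Every candidate satisfies

$$\sum_i(\gamma_i'-\gamma)^2=\Delta_2-2\gamma\Delta_1=O(\mu/\sqrt T)=O(\gamma^2N/\sqrt T).$$

Together with $\gamma_i'\le1/2$ and (10), this proves the upper bound.

For $T>N^2$, the lower bound follows from soundness. For $T\le N^2$, put $\eta=c_1/\sqrt T$ and $d^2=\min\{1/16,\eta\mu/3200\}$. Give one client the rate $\gamma+d$ and the others the rate $\gamma-d/(n-1)$. Then $\Delta_1=0$, and Taylor's theorem gives $|\Delta_j|\le j^2d^2$.

This verifies (2) for $j=2$. For $3\le j=O(\log n)$, we have $\mu/(400j)\ge\mu^{0.7}$, so $j^{-2}(\mu/(400j))^{j/2}\ge\mu$ for large $n$, and (2) holds again. By Lemma 2 and (3), every certified level is at least

$$\epsilon_{\max}(\boldsymbol\gamma')\sim(1+d/\gamma)^2\epsilon_{\max}(\boldsymbol\gamma).$$

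This has the claimed order. ∎

### B.6 Proof of Theorem 4

**Upper bounds.** Fix $b\in(1,g)$. Suppose that there are $a_1,\dots,a_d\in E$, with $d=O(\log n)$, such that

$$Q(u)=\prod_{l=1}^d\Big(\frac{u-a_l}{b-a_l}\Big)^2\qquad\text{satisfies}\qquad\sum_iQ(u_i)\le\frac12 .$$

The polynomial $Q$ is nonnegative everywhere and at least $1$ on $[b,\infty)$. The absolute values of its coefficients sum to at most $(2/(b-1))^{2d}$. If $T\ge80^{2d}$ and $\boldsymbol\gamma,\boldsymbol\gamma'\in\mathcal C_T$, then (6) gives

$$\Big|\sum_iQ(\gamma_i'/\gamma)-\sum_iQ(u_i)\Big|\le C^d\max_{1\le j\le2d}\gamma^{-j}|\Delta_j|\le\frac{(CN)^d}{\sqrt T}.$$

For $T\ge(C'N)^{2d}$ with $C'$ large, this is less than $1/2$. No member of $\mathcal C_T$ then has a rate of $b\gamma$ or more. By Lemma 1 and (10), the power-sum accountant certifies $g^2\epsilon_{\max}(\boldsymbol\gamma)$.

In case (a), take the $r$ atoms as the $a_l$, which gives $T_{\max}=O(N^{2r})$. In case (c), take the zeros of $q_d$. By (5), it suffices to choose $2d=(1+o(1))\log n/\Gamma_E(b)$. Letting $b\uparrow g$ proves the upper bound in (c).

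**Plan for the lower bounds.** Now fix $b\in(g,2g]$. We construct populations with largest rate $b\gamma$ that share their first power sums with $\boldsymbol\gamma$. By (10), each has $\epsilon_{\max}(\boldsymbol\gamma')>g^2\epsilon_{\max}(\boldsymbol\gamma)$ for large $n$. If $L-1\ge1$ power sums agree and at most $D$ rates change, then (3) and Lemma 3 give

$$T_{\max}\ge D^{-2}(cN/L)^L. \tag{11}$$

We describe the constructions in the scaled rates $u_i$.

**Lower bound in (a).** Let $a_1,\dots,a_r$ be the atoms, and let $f$ range over polynomials of degree at most $2r-1$. Counting the zeros of $f'$ shows that

$$f'(a_l)=f''(a_l)=0\ \text{ for all }l\quad\Longrightarrow\quad f\text{ is constant}. \tag{12}$$

By Hermite interpolation, the values $f(a_l)$ and $f'(a_l)$ are coordinates on this space. Hence for every $\beta\in\mathbb R^r$ there are unique $k,\alpha\in\mathbb R^r$ such that

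$$f(b)-\sum_lk_lf(a_l)+\sum_l\big(\alpha_lf'(a_l)+\beta_lf''(a_l)\big)=0\qquad\text{for all }f. \tag{13}$$

Taking $f=1$ gives $\sum_lk_l=1$. Let $h_l$ be the polynomial in this space with $h_l(a_t)=\mathbf 1_{l=t}$ and $h_l'(a_t)=0$ for all $t$. Then

$$k_l=h_l(b)+\sum_t\beta_th_l''(a_t).$$

The linear part of $\beta\mapsto k$ maps onto the hyperplane of vectors with sum zero. Indeed, if $y$ is orthogonal to its image, then $\sum_ly_lh_l$ is constant by (12), so all $y_l$ are equal. The open positive orthant therefore maps onto a relatively open cone in this hyperplane, which contains balls of every radius. Consequently, we can choose all $\beta_l>0$ so that $k\in\mathbb Z^r$. Fix this $k$.

For a large integer $M$, take $2M+k_l$ clients from class $l$, which is $2Mr+1$ clients in total. Move one of them to $b$. For each $l$, move $M$ of them to each of the two points

$$a_l+\frac{\alpha_l}{2M}\pm\sqrt{\frac{\beta_l}{M}} .$$

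Odd powers of the square root cancel. The change in $\sum_if(u_i)$ is thus the left side of (13), plus $1/M$ times a polynomial in $(\alpha,\beta,1/M)$.

Requiring this change to vanish for $f=u,\dots,u^{2r-1}$ gives $2r-1$ polynomial equations in $(\alpha,\beta,1/M)$. They have a solution at $1/M=0$ with all $\beta_l>0$. At that solution, the derivative in $(\alpha,\beta)$ is surjective by (12). The implicit function theorem gives a nearby solution for every sufficiently large $M$.

Fix such an $M$, large enough that the split points lie in $(0,b)$. It does not depend on $n$, and every class has enough clients for large $n$. Equation (11), with $L=2r$ and $D=2Mr+1$, gives $T_{\max}=\Omega(N^{2r})$.

The remaining cases use the following lemma.

**Lemma 4 (Displacing points).** For real $u_1,\dots,u_m$, put $\|h\|^2=m^{-1}\sum_ih(u_i)^2$. Let $0<\delta\le1$. Suppose that

$$|h(t)|,\ |h'(t)|\le B\|h\|$$

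whenever $\deg h<d$ and $t$ is within $\delta$ of some $u_i$. Let $\Lambda$ be a linear functional on polynomials of degree at most $d$ with $|\Lambda(f)|\le\kappa\|f'\|$. If $2B\kappa\le\delta m$, there are $v_i\in[-\delta,\delta]$ such that

$$\sum_i\big(f(u_i+v_i)-f(u_i)\big)=\Lambda(f)\qquad\text{whenever }\deg f\le d .$$

*Proof.* The hypothesis makes $\|\cdot\|$ an inner-product norm on polynomials of degree less than $d$. Let $\rho=2\kappa/m\le\delta/B$. If $\|h\|\le\rho$, then $|h(u_i)|\le\delta$ for all $i$. Put

$$W_h(f)=\frac1m\sum_i\big(f(u_i+h(u_i))-f(u_i)-f'(u_i)h(u_i)\big).$$

Taylor's theorem gives $|W_h(f)|\le\frac12B\rho^2\|f'\|\le\frac12\rho\|f'\|$. Define a polynomial $\Phi(h)$ of degree less than $d$ by

$$\langle\Phi(h),f'\rangle=\Lambda(f)/m-W_h(f)\qquad\text{for all }f.$$

Then $\Phi$ maps the closed ball of radius $\rho$ continuously into itself. By Brouwer's theorem it has a fixed point $h$. Take $v_i=h(u_i)$. ∎

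Order the clients so that $u_n$ is largest. We apply Lemma 4 to $u_1,\dots,u_{n-1}$, with $\Lambda(f)=f(u_n)-f(b)$ and $\delta\le\min\{\min E,\,b-1\}$. Moving $u_n$ to $b$ and each other $u_i$ to $u_i+v_i$ keeps all scaled rates in $[0,b]$ and preserves $d$ power sums. Whenever the lemma applies with $d=O(\log n)$, equation (11) gives

$$T_{\max}\ge n^{-2}\big(cN/(d+1)\big)^{d+1}. \tag{14}$$

**Lower bound in (b).** Fix $d$. The empirical Gram matrix of $1,u,\dots,u^{d-1}$ converges to its Gram matrix under $\nu$, which is positive definite because $E$ is infinite. We can therefore choose $B$, $\kappa$ and $\delta$ independently of $n$, and Lemma 4 applies for large $n$. Since $n\le N$, (14) gives $T_{\max}=\Omega(N^{d-1})$. As $d$ is arbitrary, (b) follows.

**Lower bound in (c).** Take

$$d=\Big\lfloor\frac{\log n-7\log\log n}{\Gamma_E(b)}\Big\rfloor,\qquad\delta=d^{-2},$$

and let $\deg h<d$. By the Markov inequality in (4), $|h|\ge\|h\|_E/2$ on a subinterval of $E$ of length $c/d^2$. By Definition 3 and the density bound, this subinterval contains $\Omega(n/d^2)$ of the points $u_1,\dots,u_{n-1}$. Hence

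$$\|h\|_E\le Cd\,\|h\|.$$

Taylor expansion and repeated use of the Markov inequality show that $|h(t)|\le e^{C_E}\|h\|_E$ within distance $\delta$ of $E$. Applying this also to $h'$, we may take $B=Cd^3$.

For large $n$, the point $u_n$ lies in the last interval of $E$. Thus $\Gamma_E\le\Gamma_E(b)$ on $[u_n,b]$, and the Bernstein–Walsh inequality gives

$$|f(b)-f(u_n)|\le b\,e^{d\Gamma_E(b)}\|f'\|_E .$$

We may therefore take $\kappa=Cd\,e^{d\Gamma_E(b)}$. The condition of Lemma 4 becomes $Cd^6e^{d\Gamma_E(b)}\le n-1$, which holds for large $n$ by the choice of $d$. Equation (14) now yields

$$\log T_{\max}\ge(1-o(1))\,\frac{\log n\,\log N}{\Gamma_E(b)} .$$

Letting $b\downarrow g$ completes the proof. ∎
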